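# A Constant-Factor Approximation for Stratified Sampling under Any Number of Error Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precomputed sample should be as small as possible while answering each query to the accuracy that its user requires. For stratified samples, this means choosing the strata and their allocations together, subject to a separate bound on the mean squared error of each query or workload. We give a deterministic polynomial-time algorithm that meets every bound with a sample at most a constant factor larger than the smallest stratified sample that does so. The factor is independent of the data and of the number of constraints. A limit on the number of strata can be imposed as well, and is then exceeded by at most a constant factor. Unless P = NP, neither factor can be removed. With unequal probabilities inside strata, and relative error targets that are at least inverse polynomial, the method also competes with all negatively correlated Horvitz–Thompson designs of fixed size. The results concern linear aggregates such as COUNT and SUM, and the constants we prove are very large.

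## 1 INTRODUCTION

Decision support systems often answer aggregate queries from a stored sample. Chaudhuri, Das and Narasayya [10] proposed choosing this sample by optimization. Their algorithm STRAT partitions a relation into strata and divides the sample among them so as to minimize the mean squared relative error over a distribution of queries.

Two parts of that program remained open. First, the strata come from the *fundamental regions*, which are the classes of records that no workload query separates. A workload can have exponentially many such regions. Once they outnumber the available records, they must be pruned or merged, and no guarantee is given for that step. Second, the objective is one average. A user who asks for 2% error on a particular query gains little from a low average over other queries.

**Example 1.** Let a relation have four binary columns and contain each of the 16 possible records once. Query $Q_j$ counts the records with a 1 in column $j$. Form eight strata of two records and sample one record from each. If each pair differs only in the first column, the four queries have variances $8,0,0,0$. Instead, pair $100t$ with $110t$, $010t$ with $011t$, and $001t$ with $101t$ for $t=0,1$, and pair $0000$ with $0001$ and $1110$ with $1111$. The variances become $2,2,2,2$. The average is unchanged, but only the second design has relative standard error below 20% on every query.

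We study the problem that includes both difficulties: find the smallest stratified sample that meets a list of error constraints. Survey statisticians know it as multivariate optimal stratification [2,20,21]. We approximate it within an absolute constant, however long the list is (Theorem 1). Each constraint may concern a single query, a GROUP BY query, or a whole distribution of queries.

Every constraint defines its own distance between records, and one partition must suit all these distances. Randomized rounding followed by a union bound would give a loss that grows with the number of constraints. We avoid this loss by proving a stronger statement. Every *fractional* stratification can be rounded to one ordinary stratification, larger by a constant factor, whose variance is no greater on *any* query (Theorem 2). The rounding never looks at the constraints.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 introduces fractional stratifications, and Sections 5 and 6 round them. Section 7 gives the approximation algorithm. Section 8 extends the comparison beyond stratified designs, Section 9 proves hardness, and Section 10 concludes.

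## 2 RELATED WORK

Congressional sampling [1], STRAT [10] and CVOPT [19] derive strata from the queries and then allocate the sample among them. Outlier indexing [9] stores some records in full. In survey sampling, the choice of strata goes back to Dalenius [13]. When the strata are given, allocation under many precision constraints is a convex program [7]. The joint problem has been attacked with genetic algorithms [2,20]; see [21] for a recent review. We know of no earlier polynomial-time algorithm for it with a constant approximation factor.

With one constraint and one draw per stratum, the problem is a form of min-sum clustering under squared Euclidean distances. The closest earlier guarantee is due to Bartal, Charikar and Raz [4]. For one metric, they obtain constant-factor cost with a constant factor more clusters. Further results for one distance function include a logarithmic approximation in metrics without extra clusters [6], a constant approximation that discards a small fraction of the points [3], and hardness of approximation [15]. Chakrabarty, Conroy and Sarkar [8] study the choice of common centers for several metrics. Our problem requires a common partition, and the cost of a part grows with its size.

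Our proof uses several known ideas. Lemma 2 is a form of the barrier step of Batson, Spielman and Srivastava [5], which was extended to matrices of any rank in [14]. Lemma 3 is a much easier, constructive relative of the theorem of Marcus, Spielman and Srivastava [18], in which some choices may be left unmade. Filtering and rerouting through a shared client come from facility location [17,22]. There, clients are processed in order of cost. Our costs are quadratic forms and have no such order, so we reroute along random paths and bound the congestion.

## 3 PRELIMINARIES

### 3.1 Queries and Stratified Designs

The relation has records $1,\dots,n$. A *query* is a vector $y\in\mathbb R^n$, and its answer is $\sum_i y_i$. For COUNT, $y$ indicates the selected records. For SUM, it holds their aggregate values, which may have either sign. Star joins fit this description when the fact table is sampled.

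A *stratified design* partitions the records into strata $R_j$ of sizes $n_j$. It draws $k_j$ records from $R_j$ uniformly without replacement, where $1\le k_j\le n_j$, and gives them scale factor $n_j/k_j$. Different strata are sampled independently. The estimate is unbiased, and its variance is [12]

$$\mathrm{Var}(y)=\sum_{j:\,k_j<n_j}\frac{n_j-k_j}{k_j(n_j-1)}\,L_{R_j}(y),\qquad L_T(y)=\sum_{\{i,i'\}\subseteq T}(y_i-y_{i'})^2. \tag{1}$$

The contribution of $R_j$ is at most $L_{R_j}/k_j$. If $k_j\le n_j/2$, it is at least $L_{R_j}/(2k_j)$.

### 3.2 Error Metrics

An *error constraint* $Q$ consists of a distribution over queries and a tolerance $\beta_Q\ge0$. It requires $\mathbb E_Q\mathrm{Var}(y)\le\beta_Q$. The distribution is specified by its second-moment matrix $\mathbb E_Q[yy^{\mathsf T}]$. All inputs are rational.

Dividing $y$ by its answer gives relative error. A point mass constrains one query, and a uniformly random group gives the GROUP BY error of [10]. A lifted COUNT workload of [10] is also one constraint, if empty queries are assigned error zero. Its matrix is computable in polynomial time, since the number of records selected by each lifted query is a sum of two binomial variables. One may therefore constrain many workloads and many settings of the lifting parameters together.

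### 3.3 Problem Formulation

> **Problem: MINSAMP**
> **Input:** A relation, a list of error constraints, and a limit $h$.
> **Output:** A stratified design with at most $h$ strata that meets every constraint and draws as few records as possible.

**Theorem 1.** *There is a deterministic polynomial-time algorithm that, given error constraints and integers $1\le h\le k\le n$, does one of the following:*

- *It correctly reports that no stratified design with at most $h$ strata and at most $k$ sampled records meets all the constraints.*
- *It returns a stratified design that meets all the constraints, with at most $709h$ strata and at most $2^{37}k$ sampled records.*

When the number of strata is unrestricted, we run the algorithm with $h=k=1,2,\dots$ and stop at the first design returned. This approximates the minimum sample size within a constant factor and violates no constraint. We have not tried to reduce the constants.

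## 4 RELAXING STRATA TO FRACTIONAL STRATA

Give each record $i$ of a stratum $T$ a *rate* $s_i>0$. Write $s(T)=\sum_{i\in T}s_i$ and

$$W_T(y)=\min_m\sum_{i\in T}\frac{(y_i-s_im)^2}{s_i}=\sum_{i\in T}\frac{y_i^2}{s_i}-\frac{(\sum_{i\in T}y_i)^2}{s(T)}. \tag{2}$$

One draw from $T$ with probabilities $s_i/s(T)$, scaled by the inverse probability, has variance $s(T)W_T(y)$. If the rates in $T$ are equal, this is $L_T(y)$. Multiplying all the rates by a number divides $W_T$ by that number. A singleton has $W_T=0$.

A *fractional stratification* of a set $U$ of records is a finite family of *soft strata* $a$. Each has a mass $z_a>0$, memberships $x_{ia}\ge0$ and rates $p_{ia}>0$ for $i\in U$, such that

$$\sum_a x_{ia}=1,\qquad x_{ia}\le z_a,\qquad \sum_i x_{ia}p_{ia}\le z_a. \tag{3}$$

Its *size* is $\kappa=\sum_a z_a$, which is at least 1 if $U$ is nonempty. Its *variance form* is

$$V(y)=\sum_aV_a(y),\qquad V_a(y)=\min_m\sum_i x_{ia}\frac{(y_i-p_{ia}m)^2}{p_{ia}}.$$

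We call it *uniform* if $p_{ia}$ does not depend on $i$. Even then, a record may have very different rates in different soft strata.

**Theorem 2.** *Given a fractional stratification of $U$ with size $\kappa$ and variance form $V$, one can find in deterministic polynomial time a partition of $U$ into at most $118\kappa$ strata, and rates of total at most $2^{31}\kappa$, such that*

$$\sum_TW_T(y)\le V(y)\qquad\text{for every }y\in\mathbb R^U.$$

*If the input is uniform, the rates are constant within each stratum.*

## 5 RATIONALE FOR ROUNDING WITH MATRIX BARRIERS

Barrier methods control a quadratic form using a number of terms proportional to the dimension. We can afford $O(\kappa)$ strata, while queries have dimension $|U|$. We first show that only $2\kappa$ dimensions need this control. In the others, a lower bound on each rate is enough.

To *normalize* a fractional stratification, delete the empty soft strata. Then multiply the rates of each remaining one by a common factor, at least 1, so that $\sum_i x_{ia}p_{ia}=z_a$. This preserves uniformity and increases neither $\kappa$ nor $V$. After normalization, put

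$$m_a(y)=\frac1{z_a}\sum_i x_{ia}y_i,\qquad \xi_{ia}(y)=\frac{y_i}{p_{ia}}-m_a(y),\qquad d_i=\sum_a\frac{x_{ia}}{p_{ia}}.$$

The minimum defining $V_a$ is attained at $m_a$, so $V_a=\sum_i x_{ia}p_{ia}\xi_{ia}^2$.

**Lemma 1:** *For a normalized fractional stratification, one can compute a decomposition $\mathbb R^U=\mathcal F\oplus\mathcal H$ with $\dim\mathcal F\le2\kappa$ such that, for $y'\in\mathcal F$ and $y''\in\mathcal H$,*

$$V(y'+y'')=V(y')+V(y''),\qquad \sum_i d_i(y_i'')^2\le2V(y'').$$

**Proof:** We have $V=D-X$, where $D(y)=\sum_i d_iy_i^2$ and $X(y)=\sum_a z_am_a(y)^2\ge0$. By (3), the diagonal entries of $X$ satisfy $X_{ii}=\sum_a x_{ia}^2/z_a\le1$. Jensen's inequality gives $1/d_i\le\sum_a x_{ia}p_{ia}$. Hence $D^{-1/2}XD^{-1/2}$ has trace at most $\kappa$, and at most $2\kappa$ of its eigenvalues are $1/2$ or more.

It follows that $V-D/2$ is positive definite on a subspace $\mathcal H$ of codimension at most $2\kappa$. Diagonalizing $V-D/2$ by congruence finds such a subspace. Since $V$ is positive definite on $\mathcal H$, its $V$-orthogonal complement $\mathcal F$ has the required properties. ■

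A nonnegative quadratic form that is bounded by a multiple of $V$ vanishes on the null space of $V$. It therefore defines a form on the quotient of $\mathcal F$ by that null space. Fix a basis of the quotient in which $V$ is the identity. The *matrix* of a form will mean its matrix in this basis, which has order $r\le2\kappa$. If $r=0$, traces of these matrices and ratios of such traces are read as zero.

**Lemma 2:** *Let $N\succ0$, let $P,Y\succeq0$, and put $B=(N+P)^{-1}$. Suppose that*

$$\mathrm{tr}(BY)\le\tfrac12,\qquad \mathrm{tr}(B^2Y)\le\tfrac12\mathrm{tr}(B^2P).$$

*Then $N+P-Y\succ0$ and $\mathrm{tr}\,(N+P-Y)^{-1}\le\mathrm{tr}\,N^{-1}$.*

**Proof:** The eigenvalues of $Z=B^{1/2}YB^{1/2}$ lie in $[0,1/2]$. This gives positive definiteness and $(I-Z)^{-1}\preceq I+2Z$. Therefore

$$\mathrm{tr}\,(N+P-Y)^{-1}=\mathrm{tr}\big(B(I-Z)^{-1}\big)\le\mathrm{tr}\,B+2\,\mathrm{tr}(B^2Y).$$

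The eigenvalues of $Z'=B^{1/2}PB^{1/2}$ lie in $[0,1)$, so $(I-Z')^{-1}\succeq I+Z'$. This gives $\mathrm{tr}\,N^{-1}\ge\mathrm{tr}\,B+\mathrm{tr}(B^2P)$. ■

**Lemma 3:** *Let $Y_1,Y_2,\dots$ be finitely many random positive semidefinite matrices of order $r'\ge1$, with explicit finite distributions and $\sum_i\mathbb EY_i\preceq I$. One can efficiently choose an outcome for all but at most $4r'$ of them so that the chosen outcomes sum to at most $5I$.*

**Proof:** Start with $N=I$ and maintain $N\succ0$ and $\mathrm{tr}\,N^{-1}\le r'$. Then $\sum_i\mathrm{tr}(N^{-1}\mathbb EY_i)\le r'$. While more than $4r'$ indices remain, one of them has $\mathrm{tr}(N^{-1}\mathbb EY_i)\le1/4$.

Put $P=4\,\mathbb EY_i$. If $P=0$, the only outcome is zero. Otherwise $B=(N+P)^{-1}\preceq N^{-1}$, and

$$\mathbb E\left[2\,\mathrm{tr}(BY_i)+\frac{2\,\mathrm{tr}(B^2Y_i)}{\mathrm{tr}(B^2P)}\right]\le\frac12+\frac12.$$

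Some outcome $Y$ thus satisfies both hypotheses of Lemma 2. Choose it and replace $N$ by $N+P-Y$. At the end, $0\prec N\preceq5I-\sum Y$, where the sum is over the chosen outcomes. ■

## 6 SOLUTION FOR THE ROUNDING PROBLEM

The rounding proceeds in rounds of three steps. *Seeding* selects $O(\kappa)$ soft strata. *Routing* gives records random offers to join the seeds. *Assignment* selects among the offers. Records that receive no offer are deferred to the next round.

Throughout Sections 6.1–6.3, the fractional stratification is normalized and $U$ is nonempty. Let $\theta_i$ be a median of $p_{ia}$ when $a$ is drawn with probabilities $x_{ia}$. Define

$$x^+_{ia}=x_{ia}\,\mathbf 1[p_{ia}\ge\theta_i],\qquad x^-_{ia}=x_{ia}\,\mathbf 1\Big[\frac1{4d_i}\le p_{ia}\le\theta_i\Big].$$

The definition of a median, together with Markov's inequality for $1/p_{ia}$, gives

$$\sum_a x^+_{ia}\ge\tfrac12,\qquad \sum_a x^-_{ia}\ge\tfrac14. \tag{4}$$

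Seeds will cover records through $x^+$, and routes will use $x^-$. This ensures that rerouting never lowers a rate.

Call $a$ a *relay* if $\ell_a=\sum_j x^-_{ja}p_{ja}$ is positive. A relay defines a probability distribution $\phi_a(j)=x^-_{ja}p_{ja}/\ell_a$ on records. Give record $j$ the importance $\mu_j=\sum_{\text{relays }a}z_a\phi_a(j)$. Then $\sum_j\mu_j\le\kappa$.

### 6.1 Seeding

Let $A_a$ be the matrix of $V_a/z_a$, so that $\sum_a z_aA_a=I$. We maintain a matrix $N$, initially $I$, and uncovered fractions $u_j$, initially 1. Write $\mu(u)=\sum_j\mu_ju_j$.

While $\mu(u)>\kappa/512$, perform the next step $t$ as follows. Put $B=(N+I/\kappa)^{-1}$, and give each soft stratum a price and a gain:

$$\sigma(a)=1+\left\lfloor2\,\mathrm{tr}(BA_a)+2\kappa\frac{\mathrm{tr}(B^2A_a)}{\mathrm{tr}(B^2)}\right\rfloor,\qquad \mathrm{gain}(a)=\sum_j\mu_ju_j\frac{x^+_{ja}}{z_a}.$$

The seed $a_t$ is the soft stratum with the largest ratio of gain to price, as in greedy set cover. Set $\sigma_t=\sigma(a_t)$ and $g_{jt}=u_jx^+_{ja_t}/z_{a_t}$. Subtract $g_{jt}$ from $u_j$, and add $I/\kappa-A_{a_t}/\sigma_t$ to $N$.

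The price is a factor by which the seed will be oversampled. Thus any soft stratum can be used, however large its variance.

**Lemma 4:** *Seeding ends with $\sum_t\sigma_t\le102\kappa$ and $\sum_tA_{a_t}/\sigma_t\preceq103I$. Moreover, $0\le g_{jt}\le x_{ja_t}/z_{a_t}$ and $\sum_tg_{jt}=1-u_j\le1$.*

**Proof:** The statements about $g$ follow from $x_{ja}\le z_a$. The price is chosen so that Lemma 2 applies with $P=I/\kappa$ and $Y=A_{a_t}/\sigma_t$. Hence $N\succ0$ and $\mathrm{tr}\,B\le\mathrm{tr}\,N^{-1}\le2\kappa$ throughout. Using (4), we obtain

$$\sum_a z_a\sigma(a)\le\kappa+4\kappa+2\kappa=7\kappa,\qquad \sum_a z_a\,\mathrm{gain}(a)\ge\mu(u)/2.$$

Step $t$ therefore reduces $\mu(u)$ by at least the fraction $\sigma_t/(14\kappa)$. In particular, $\sigma_t\le14\kappa$. Before the last step we still have $\mu(u)>\kappa/512$, so

$$\sum_t\sigma_t\le14\kappa\ln512+14\kappa\le102\kappa.$$

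Since $\sigma_t\ge1$, there are at most $102\kappa$ steps. The matrix bound now follows from $N\succ0$. ■

### 6.2 Routing

With the final values of $u$, call a relay *good* if $\sum_j\phi_a(j)u_j\le1/2$, and *bad* otherwise. Defer record $i$ if $\sum_{a\text{ good}}x^-_{ia}<1/8$. Let $U'$ be the set of deferred records.

**Lemma 5:** *The set $U'$ has a fractional stratification of size at most $\kappa/32$ whose variance form is at most $8V$. It is uniform if the original one is.*

**Proof:** The bad relays have total mass at most $2\mu(u)\le\kappa/256$. By (4), a deferred record has total membership at least $1/8$ in bad relays. Keep only the bad relays and the deferred records. Rescale the memberships of each record to sum to 1, which multiplies them by at most 8. Multiply the masses by 8 and keep the rates. Then (3) holds, and each $V_a$ grows by at most a factor of 8. ■

Every record $i\notin U'$ receives a random *offer*. It chooses a good relay $a$ with probability proportional to $x^-_{ia}$. It then chooses a record $j$ and a step $t$ with probability proportional to $\phi_a(j)g_{jt}$. Writing $b=a_t$, the offer is to join stratum $t$ with the following rate and error form:

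$$s_i=\rho\,p_{ia},\quad\text{where }\rho=\frac{\sigma_tp_{jb}}{p_{ja}},\qquad e_i(y)=\frac{\big(y_i-s_im_b(y)/\sigma_t\big)^2}{s_i}.$$

Since $p_{jb}\ge\theta_j\ge p_{ja}$, we have $\rho\ge1$. Consequently

$$s_i\ge\frac1{4d_i}. \tag{5}$$

In the uniform case $p_{ia}=p_{ja}$, so $s_i$ depends only on $t$.

**Lemma 6:** *Each offered form $e_i$ is bounded by a multiple of $V$. Also $\sum_i\mathbb Es_i\le1632\kappa$, and $\sum_i\mathbb Ee_i\le5016V$ on $\mathcal F$.*

**Proof:** Record $i$ chooses $a$ with probability at most $8x^-_{ia}$. Since $a$ is good, it then chooses $(j,t)$ with probability at most $2\phi_a(j)g_{jt}$. This gives the congestion bound

$$\sum_i p_{ia}\Pr[i\text{ chooses }(a,j,t)]\le16\,\ell_a\phi_a(j)g_{jt}=16\,x^-_{ja}p_{ja}g_{jt}. \tag{6}$$

Multiply (6) by $\rho$ and sum over $a,j,t$. Using $\sum_a x^-_{ja}\le1$ and Lemma 4,

$$\sum_i\mathbb Es_i\le16\sum_t\sigma_t\sum_jg_{jt}p_{ja_t}\le16\sum_t\sigma_t\le1632\kappa.$$

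For the error, substituting the definitions and using $\rho\ge1$ gives

$$e_i=\frac{p_{ia}}{\rho}\Big(\xi_{ia}-\xi_{ja}+\frac{p_{jb}}{p_{ja}}\xi_{jb}\Big)^2\le3p_{ia}\Big(\xi_{ia}^2+\xi_{ja}^2+\frac{p_{jb}}{\sigma_tp_{ja}}\xi_{jb}^2\Big).$$

Take expectations and sum over $i$. Apart from the factor 3, the first term contributes at most $8V$. By (6) and $\sum_tg_{jt}\le1$, the second contributes at most $16V$. By (6) and Lemma 4, the third contributes at most

$$16\sum_t\frac1{\sigma_t}\sum_jg_{jt}\,p_{ja_t}\xi_{ja_t}^2\le16\sum_t\frac{V_{a_t}}{\sigma_tz_{a_t}}.$$

These bounds hold on all of $\mathbb R^U$, so every offer of positive probability has its form bounded by a multiple of $V$. On $\mathcal F$, Lemma 4 bounds the total by $3(8+16+16\cdot103)V=5016V$. ■

### 6.3 Assignment

**Lemma 7:** *One can partition $U\setminus U'$ into at most $114\kappa$ strata, with total rate at most $2^{13}\kappa$, so that $\sum_TW_T\le2^{16}V$ on $\mathbb R^U$. In the uniform case, the rates are constant within each stratum.*

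**Proof:** Let $Y_i$ be block diagonal, with the matrix of $e_i/5016$ as one block and the number $s_i/(1632\kappa)$ as the other. Its order is $r+1\le3\kappa$, and Lemma 6 gives $\sum_i\mathbb EY_i\preceq I$. Lemma 3 selects offers for all but at most $12\kappa$ records. The selected offers satisfy

$$\sum_i s_i\le8160\kappa,\qquad \sum_i e_i\le25080V\ \text{ on }\mathcal F.$$

Make each remaining record a singleton of rate 1. There are at most $102\kappa+12\kappa$ strata, and the total rate is at most $8172\kappa\le2^{13}\kappa$.

Now write an arbitrary query as $y=y'+y''$, as in Lemma 1. For stratum $t$, substitute $m=m_{a_t}(y')/\sigma_t$ in (2). Summing over the records with selected offers, and using (5) and Lemma 1,

$$\sum_TW_T(y)\le2\sum_i e_i(y')+2\sum_i\frac{(y_i'')^2}{s_i}\le50160V(y')+16V(y'')\le2^{16}V(y).\quad■$$

### 6.4 Combining the Rounds

The variance bound grows from one round to the next, but the size falls faster. We can therefore afford to sample later rounds more heavily.

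**Proof of Theorem 2:** If $\kappa\ge|U|$, use singletons of rate 1. Otherwise normalize, apply Lemma 7, and repeat on the fractional stratification of Lemma 5. In round $l=0,1,\dots$, the size is at most $32^{-l}\kappa$ and the variance form is at most $8^lV$. A nonempty set requires size at least 1, so there are at most $1+\log_{32}\kappa$ rounds.

Multiply the rates produced in round $l$ by $2^{17}16^l$. That round then contributes at most $2^{-l-1}V$ to $\sum_TW_T$, and at most $2^{30-l}\kappa$ to the total rate. Summing gives $V$ and $2^{31}\kappa$. The number of strata is at most $114\kappa\cdot32/31\le118\kappa$.

All steps can be carried out in rational arithmetic. In an arbitrary basis, one replaces $I$ by $V$, $B^2$ by $BVB$, and $\mathrm{tr}(B^2)$ by $\mathrm{tr}(BVBV)$, so no square roots are needed. Bit lengths do not compound across rounds. The memberships in any round are the original ones, restricted and rescaled to sum to 1. The masses are $8^lz_a$, and the normalized rates are determined by these quantities and the original rates. ■

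## 7 SOLUTION FOR MINSAMP

We now prove Theorem 1. Put $\lambda=k/h$.

### 7.1 Stratification

Use one soft stratum $a=(c,\tau)$ for each record $c$ and each rate $\tau=2^{-t}$, where $0\le t\le\lceil2\log_2n\rceil$. A variable $o_i$ represents storing record $i$ in a fully sampled stratum, which serves as an outlier index [9]. Consider the following linear program in nonnegative variables:

$$o_i+\sum_a x_{ia}=1,\qquad x_{ia}\le z_a,\qquad \tau\sum_i x_{i,(c,\tau)}\le z_{(c,\tau)},$$

$$\sum_i o_i\le2k,\qquad \sum_a z_a\le3h,$$

$$\sum_{i,c,\tau}x_{i,(c,\tau)}\frac{\mathbb E_Q(y_i-y_c)^2}{\tau}\le4\lambda\beta_Q\quad\text{for every }Q. \tag{7}$$

**Lemma 8:** *If a stratified design with at most $h$ strata and $k$ sampled records meets the constraints, then the program is feasible.*

**Proof:** Set $o_i=1$ throughout each stratum with $k_j>n_j/2$. These strata contain at most $2k$ records.

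For each other stratum, round $k_j/(\lambda n_j)$ up to a power of two $\tau_j$. This rate is available because $k_j/(\lambda n_j)$ lies in $[n^{-2},1]$. For $i,c\in R_j$, put

$$x_{i,(c,\tau_j)}=\frac1{n_j},\qquad z_{(c,\tau_j)}=\frac{1+2k_j/\lambda}{n_j}.$$

Set all other variables to zero. The first line of the program holds, and the total mass is at most $h+2k/\lambda=3h$. Stratum $j$ contributes at most $2\lambda\,\mathbb E_QL_{R_j}/k_j$ to (7). By (1), this is at most $4\lambda$ times its contribution to $\mathbb E_Q\mathrm{Var}$. ■

If the program is infeasible, we report that no design exists. Otherwise, store in full the records with $o_i>1/2$, of which there are at most $4k$. For the others, divide $x_{ia}$ by $1-o_i$. Double the masses, discard those that are zero, and put $p_{i,(c,\tau)}=\tau$.

The result is a uniform fractional stratification of size at most $6h$. Taking $m=y_c/\tau$ in the definition of $V_{(c,\tau)}$ shows that $\mathbb E_QV\le8\lambda\beta_Q$ for every $Q$. Theorem 2 now gives at most $708h$ strata, with total rate at most $6\cdot2^{31}h$ and equal rates within each stratum.

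### 7.2 Allocation

Draw $k_T=\min\{|T|,\lceil8\lambda s(T)\rceil\}$ records from stratum $T$. Its variance is either zero or at most

$$\frac{L_T}{k_T}=\frac{s(T)W_T}{k_T}\le\frac{W_T}{8\lambda}.$$

Hence $\mathbb E_Q\mathrm{Var}\le\mathbb E_QV/(8\lambda)\le\beta_Q$ for every constraint. Including the outlier index, there are at most $709h$ strata. The number of sampled records is at most

$$4k+708h+48\cdot2^{31}k\le2^{37}k.$$

This proves Theorem 1. ■

### 7.3 Pragmatic Issues

Raising an allocation never increases (1), so two useful properties can be added within the bounds of Theorem 1. Drawing at least $\min\{2,|T|\}$ records from each stratum permits the usual unbiased variance estimate [12]. Drawing at least $k|T|/n$ records ensures that no query, including an unforeseen one, has greater variance than under $k$ independent uniform draws.

The constant in the allocation of Section 7.2 is too large for direct use. Once the strata are fixed, the allocation can be reoptimized as in [7]. We make no claim about empirical performance.

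### 7.4 Putting It All Together

> 1. Solve the linear program. If it is infeasible, report that no design exists.
> 2. Move the records with $o_i>1/2$ to the outlier index, and rescale the rest.
> 3. Normalize, and compute the subspace of Lemma 1.
> 4. Choose seeds, form offers, and assign records (Sections 6.1–6.3).
> 5. Repeat Steps 3–4 on the deferred records, and scale the rates (Section 6.4).
> 6. Allocate as in Section 7.2 and draw the sample.

**Figure 1. Algorithm for MINSAMP.**

## 8 EXTENSIONS FOR MORE GENERAL DESIGNS

Consider any random set of exactly $k$ records. Let $\pi_i>0$ be the inclusion probabilities and $\pi_{ic}$ the pairwise inclusion probabilities, and use the Horvitz–Thompson scale factors $1/\pi_i$. We call this design *negatively correlated* if $\pi_{ic}\le\pi_i\pi_c$ whenever $i\ne c$. This is the classical Sen–Yates–Grundy condition [23]. It holds, for example, for pivotal and conditional Poisson sampling.

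A *weighted stratified design* makes $k_T$ independent draws from each stratum $T$, with probabilities $s_i/s(T)$ and scale factors $s(T)/(k_Ts_i)$. It is unbiased, and its variance is $\sum_Ts(T)W_T/k_T$.

**Theorem 3.** *(a) For every negatively correlated design of size $k$, some weighted stratified design with at most $2^{33}k$ draws has no greater variance on any query.*

*(b) Suppose that each constraint $Q$ concerns a single query $y^Q$, and that $\beta_Q\ge\varepsilon^2\|y^Q\|_1^2$ for a given $\varepsilon\in(0,1]$. In time polynomial in the input size and $1/\varepsilon$, one can either certify that no negatively correlated design of size $k$ meets the constraints, or find a weighted stratified design with at most $2^{38}k$ draws that meets them.*

**Proof:** (a) Put $w_{ic}=\pi_i\pi_c-\pi_{ic}$ for $i\ne c$, and $w_{ii}=\pi_i^2$. Then $0\le w_{ic}\le\pi_i\pi_c$. Since the sample size is fixed, $\sum_cw_{ic}=\pi_i$. The variance of the design is

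$$\mathrm{Var}(y)=\sum_i\frac{y_i^2}{\pi_i}-\sum_{i,c}w_{ic}\frac{y_iy_c}{\pi_i\pi_c}=\frac12\sum_{i,c}w_{ic}\Big(\frac{y_i}{\pi_i}-\frac{y_c}{\pi_c}\Big)^2. \tag{8}$$

Take one soft stratum for each record $c$, with $z_c=\pi_c$, $x_{ic}=w_{ic}/\pi_i$ and $p_{ic}=\pi_i$. These satisfy (3) and have size $k$. Choosing $m=y_c/\pi_c$ gives $V\le2\,\mathrm{Var}$. Apply Theorem 2 and take $k_T=\lceil2s(T)\rceil$.

(b) Let $U$ contain the records that are nonzero in some constrained query. Any other records form one stratum with one draw. The first expression in (8) shows that a design meeting the constraints satisfies

$$\sum_i(y_i^Q)^2/\pi_i\le\beta_Q+\|y^Q\|_1^2. \tag{9}$$

Thus $\pi_i\ge\pi_{\min}$ on $U$, where $\pi_{\min}$ is the minimum of $(y_i^Q)^2/(\beta_Q+\|y^Q\|_1^2)$ over the nonzero entries of the queries. Let $\Gamma$ contain the powers of $1/(1+\varepsilon)$ in $[\pi_{\min},1]$.

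For each record $c$ and each $\tau\in\Gamma$, introduce a soft stratum $a=(c,\tau)$. Use nonnegative variables $z_a$ and $x_{iap}$, for $i\in U$ and $p\in\Gamma$, subject to

$$\sum_{a,p}x_{iap}=1,\qquad \sum_px_{iap}\le z_a,\qquad \sum_{i,p}p\,x_{iap}\le z_a,\qquad \sum_az_a\le2k,$$

$$\sum_{i,c,\tau,p}x_{i,(c,\tau),p}\;p\Big(\frac{y_i^Q}{p}-\frac{y_c^Q}{\tau}\Big)^2\le36\beta_Q\quad\text{for every }Q. \tag{10}$$

Suppose that a suitable design exists. Round $\pi_i$ up to $\hat\pi_i\in\Gamma$ on $U$, and put $\hat\pi_i=1$ elsewhere. For $a=(c,\hat\pi_c)$, set $z_a=2\pi_c$ and $x_{ia\hat\pi_i}=w_{ic}/\pi_i$. The first line of constraints holds. Rounding changes $y_i^Q/\pi_i$ by at most $\varepsilon|y_i^Q|/\pi_i$. By (8) and (9), the left side of (10) is at most

$$12\Big(\mathrm{Var}(y^Q)+\varepsilon^2\sum_i(y_i^Q)^2/\pi_i\Big)\le36\beta_Q.$$

So the program is feasible.

Conversely, take any solution. Put $x_{ia}=\sum_px_{iap}$, and let $p_{ia}$ be the corresponding weighted average of $p$, or 1 if $x_{ia}=0$. The function $(y_i-pm)^2/p$ is convex in $p$. We therefore obtain a fractional stratification of size at most $2k$ with $V(y^Q)\le36\beta_Q$. Apply Theorem 2 and take $k_T=\lceil36s(T)\rceil$. ■

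Negative correlation cannot be dropped from part (a). On the relation $\{0,1\}^d$, a random record together with its complement answers all $d$ column counts exactly. A weighted stratified design is exact on these queries only if the records in each stratum are positive multiples of one another, which requires $2^d$ strata.

## 9 HARDNESS RESULTS

We use two published results about the independence number of a graph with $\nu$ vertices. Both hold for every fixed $\eta>0$. It is NP-hard to distinguish independence number at least $(1-1/\sqrt2-\eta)\nu$ from at most $\eta\nu$ [16]. It is also NP-hard to approximate the independence number within $\nu^{1-\eta}$ [24]. The use of cliques in part (b) below follows Chekuri and Khanna [11].

**Theorem 4.** *Assume P ≠ NP. The following hold even if every constraint concerns a single COUNT query, with zero tolerances allowed.*

*(a) With no limit on strata, MINSAMP has no polynomial-time approximation within a constant factor below $4-2\sqrt2\approx1.17$.*

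*(b) For no constant $C$ can the guarantee of Theorem 1 be achieved with $h$ strata and $Ck$ records.*

**Proof:** Given a graph, create for each vertex a block of $M$ marked and $M$ unmarked records. Require the count of each block to have variance zero. By (1), every stratum that is only partly sampled then lies inside one block.

(a) Take $M=1$. For each edge, require the count of marked records in its two blocks to have variance at most 1. A partly sampled stratum is a whole block with one draw, and it contributes 1 to each incident edge query. The constraints hold exactly when these blocks form an independent set. The minimum sample size is therefore $2\nu$ minus the independence number. The first cited result gives the ratio $2/(1+1/\sqrt2)=4-2\sqrt2$.

(b) Let $C$ be a positive integer. We may assume that the independence number $\alpha$ is known, by trying every value. Put

$$b=2\nu,\qquad h=2\nu-\alpha,\qquad k=2\alpha b,\qquad M=2Ck,\qquad r=32C+1.$$

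For each $r$-clique, require the count of marked records in its blocks to have variance at most $M^2/b$. The instance has polynomial size.

It is feasible with $h$ strata and $k$ records. Make each block of a maximum independent set one stratum with $b$ draws. Split each other block into its marked and unmarked halves, with one draw each. A clique meets the independent set at most once.

Now take any feasible design with at most $h$ strata and $Ck=M/2$ records. Every block contains a partly sampled stratum, so at least $\alpha$ blocks contain exactly one. That stratum has at least $M/2$ records of each kind, and at most half of it is sampled. By (1), it contributes at least $M^2/(8k_j)$ to each clique query involving its block.

At least $\alpha/2$ of these strata have $k_j\le2Ck/\alpha=4Cb$, and so contribute at least $M^2/(32Cb)$. Their vertices therefore contain no $r$-clique. The standard constructive Ramsey argument finds among them an independent set of size $\Omega(\alpha^{1/(r-1)})$. This is an $O(\nu^{1-1/(r-1)})$-approximation, which contradicts the second cited result. ■

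## 10 SUMMARY

We have shown that strata and allocations can be chosen together in polynomial time, meeting any number of mean squared error constraints with a sample within a constant factor of the smallest stratified one. The proof rounds a fractional stratification without increasing the variance of any query. Unless P = NP, some constant loss in sample size is unavoidable, and a limit on strata cannot be kept exactly at any constant loss. The gap between our upper and lower constants is wide, and an algorithm with practical constants and running time remains to be found.

## 11 REFERENCES

[1] Acharya S., Gibbons P.B., Poosala V. Congressional Samples for Approximate Answering of Group-By Queries. Proc. of ACM SIGMOD, 2000.

[2] Ballin M., Barcaroli G. Joint Determination of Optimal Stratification and Sample Allocation Using Genetic Algorithm. Survey Methodology 39(2), 2013.

[3] Banerjee S., Ostrovsky R., Rabani Y. Min-Sum Clustering (with Outliers). arXiv:2011.12169, 2020.

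[4] Bartal Y., Charikar M., Raz D. Approximating Min-Sum k-Clustering in Metric Spaces. Proc. of ACM STOC, 2001.

[5] Batson J., Spielman D.A., Srivastava N. Twice-Ramanujan Sparsifiers. SIAM Journal on Computing 41(6), 2012.

[6] Behsaz B., Friggstad Z., Salavatipour M.R., Sivakumar R. Approximation Algorithms for Min-Sum k-Clustering and Balanced k-Median. Algorithmica 81, 2019.

[7] Bethel J. Sample Allocation in Multivariate Surveys. Survey Methodology 15(1), 1989.

[8] Chakrabarty D., Conroy J., Sarkar A. Clustering in Varying Metrics. arXiv:2510.07860, 2025.

[9] Chaudhuri S., Das G., Datar M., Motwani R., Narasayya V. Overcoming Limitations of Sampling for Aggregation Queries. Proc. of IEEE ICDE, 2001.

[10] Chaudhuri S., Das G., Narasayya V. A Robust, Optimization-Based Approach for Approximate Answering of Aggregate Queries. Proc. of ACM SIGMOD, 2001.

[11] Chekuri C., Khanna S. On Multidimensional Packing Problems. SIAM Journal on Computing 33(4), 2004.

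[12] Cochran W.G. Sampling Techniques. Third edition, Wiley, 1977.

[13] Dalenius T. The Problem of Optimum Stratification. Skandinavisk Aktuarietidskrift 33, 1950.

[14] de Carli Silva M.K., Harvey N.J.A., Sato C.M. Sparse Sums of Positive Semidefinite Matrices. ACM Transactions on Algorithms 12(1), 2016.

[15] Karthik C.S., Lee E., Rabani Y., Schwiegelshohn C., Zhou S. On Approximability of $\ell_2^2$ Min-Sum Clustering. arXiv:2412.03332, 2024.

[16] Khot S., Minzer D., Safra M. Pseudorandom Sets in Grassmann Graph Have Near-Perfect Expansion. Annals of Mathematics 198(1), 2023.

[17] Lin J.-H., Vitter J.S. ε-Approximations with Minimum Packing Constraint Violation. Proc. of ACM STOC, 1992.

[18] Marcus A.W., Spielman D.A., Srivastava N. Interlacing Families II: Mixed Characteristic Polynomials and the Kadison–Singer Problem. Annals of Mathematics 182(1), 2015.

[19] Nguyen T.D., Shih M.-H., Parvathaneni S.S., Xu B., Srivastava D., Tirthapura S. Random Sampling for Group-By Queries. arXiv:1909.02629, 2019.

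[20] O'Luing M., Prestwich S., Tarim S.A. A Grouping Genetic Algorithm for Joint Stratification and Sample Allocation Designs. Survey Methodology 45(3), 2019.

[21] R Packages for Optimal Stratified Sampling: A Comparative Review. arXiv:2612.11531, 2026.

[22] Shmoys D.B., Tardos É., Aardal K. Approximation Algorithms for Facility Location Problems. Proc. of ACM STOC, 1997.

[23] Yates F., Grundy P.M. Selection without Replacement from within Strata with Probability Proportional to Size. Journal of the Royal Statistical Society B 15(2), 1953.

[24] Zuckerman D. Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 2007.
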